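\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\Rad}{R^{\mathrm{ad}}}
\newcommand{\Rob}{R^{\mathrm{ob}}}

\title{Online Ranking with Top-1 Feedback:\\ Minimax Regret for Every Monotone Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner orders $m$ objects in each of $T$ rounds and is scored on the whole list, but it sees the relevance of the first object only. We determine the minimax regret of this game, up to universal constants, for every ranking measure given by monotone position weights. Against adversaries that may react to past rankings, it is of order $\min\{ST,\ S\sqrt{mT}+KT^{2/3}\}$ for all $m$ and $T$, where $S$ and $K$ are explicit functions of the weights. The rate is attained by an algorithm that solves two convex programs in $m^2$ variables per round. Against oblivious adversaries, the same formula holds within a factor $O(\log m)$ for all weights, and within constants for DCG, truncated DCG, PairwiseLoss, precision and rank-biased precision. The factor $\log m$ cannot be reduced below $\log m/\log\log m$. The results extend to the coefficient of $T^{2/3}$ under top-$k$ feedback, for every $k$.
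\end{abstract}

\section{Introduction}

Suppose that a fixed collection of objects is shown, in ranked order, to a stream of users, and that each user rates only the first object on the list. The value of the list depends on all the ratings, including those that are never given. Chaudhuri and Tewari \cite{CT15} introduced this top-1 feedback model for ranking measures that weight each relevance by a monotone function of its position. Their main theorem says that two such measures, PairwiseLoss and DCG, have minimax regret $\Theta(T^{2/3})$ when the number $m$ of objects is fixed. Their upper bounds are $O(m^{8/3}T^{2/3})$ and $O(m^{5/3}T^{2/3})$ respectively, and their lower bound is proved at $m=3$.

The same authors later studied top-$k$ feedback \cite{CT17}. Zhang and Tewari \cite{ZT23} found the exponent of $T$ for every $k$, both for strictly monotone weights and for Precision@$n$. These results use the classification of finite partial monitoring games \cite{BFPRS}, which does not give the dependence of the regret on the size of the game. Di Gennaro, Eldowa and Cesa-Bianchi \cite{DEC25} prove game-dependent upper bounds for general linear partial monitoring, using exponential weights over the actions.

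We ask how the minimax regret depends on the measure itself. The weights enter in two ways.

{\bf Value of Information}: The more the weights vary over a range of positions, the more it matters how the objects in that range are ordered.

{\bf Price of Information}: To observe an object, the learner must move it to the top. The cost of doing so depends on how much the weight changes along the way.

Our main result combines the two effects in one formula. Let $w_1\le\dots\le w_m$ be the loss weights, and let $S_l$ be the $\ell_1$ distance from $(w_{l+1},\dots,w_m)$ to the nearest constant vector. For $T\ge m$, the minimax regret against adaptive adversaries is, up to universal constants,
\[
S_0\sqrt{mT}+\Big(\sum_{l=1}^{m-1}(w_{l+1}-w_l)(m-l)S_l^2\Big)^{1/3}T^{2/3}.
\]
No regularity of $w$ is assumed. Many depths $l$ can contribute to the sum, and both bounds have to account for all of them. For the lower bound, the adversary reveals a hidden ranking in stages and raises the price of information at each stage. For the upper bound, the learner uses a regularizer with a few terms for each dyadic price.

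Several ingredients come from earlier work. We learn permutations through doubly stochastic matrices, as in \cite{HW09}. Square-root regularizers come from the bandit literature \cite{AB09,ZS21}, and we dilate them in the sense of \cite{HGPS}. The sampling rule, and its analysis by a minimax exchange, follow the exploration by optimisation method \cite{LS20}. The allocation of observations within a group of objects follows work on decoupled exploration and paid observations \cite{AMS12,RS20,SBCA14}. Lemma~\ref{slow} adapts the change of measure argument of \cite{ACFS}.

\section{Notation and Preliminaries}

The objects form the set $[m]=\{1,\dots,m\}$, and a ranking $\sigma$ puts object $i$ in position $\sigma(i)$. Fix a nonconstant vector $w$ with $w_1\le\dots\le w_m$. The loss of $\sigma$ on a relevance vector $r$ is
\[
L(\sigma,r)=\sum_{i=1}^m w_{\sigma(i)}\,r(i).
\]
In round $t$, the adversary chooses $r_t\in\{0,1\}^m$ and the learner simultaneously chooses $\sigma_t$. Under top-$k$ feedback, the learner then sees $r_t(i)$ for the objects with $\sigma_t(i)\le k$. The learner knows $w$ and $T$ and may randomize. Its regret is
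\begin{equation}\label{regret}
\max_\sigma\ \E\sum_{t=1}^T\big(L(\sigma_t,r_t)-L(\sigma,r_t)\big).
\end{equation}
An \emph{oblivious} adversary fixes $r_1,\dots,r_T$ in advance, and then (\ref{regret}) is the regret of \cite{CT15}. An \emph{adaptive} adversary may randomize and may use $\sigma_1,\dots,\sigma_{t-1}$ to choose $r_t$. In that case (\ref{regret}) is often called pseudo-regret. We write $\Rob_k\le\Rad_k$ for the two minimax regrets.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $y_+=\max\{y,0\}$, coordinatewise for vectors. For a set $J$, $\one_J$ is its indicator vector and $p(J)=\sum_{j\in J}p_j$.

\section{Ranking Measures}

The losses above are the measures of the form $f(\sigma)\cdot r$ in \cite{CT15}. A measure with nonincreasing gains $\gamma_j$ corresponds to $w_j=-\gamma_j$.

{\bf SumLoss and PairwiseLoss}: SumLoss has $w_j=j$. PairwiseLoss differs from it by a function of $r$ alone, so the two have equal regret \cite{Ailon}.

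{\bf DCG and DCG@$n$}: DCG has $\gamma_j=1/\log_2(1+j)$. DCG@$n$ sets the gains after position $n$ to zero.

{\bf Other gains}: Precision@$n$ has $\gamma_j=\one(j\le n)$. Rank-biased precision (RBP) has $\gamma_j=(1-p)p^{j-1}$ with $0<p<1$ \cite{MZ08}. Power discounts have $\gamma_j=j^{-s}$.

\medskip
{\bf Definition 1}: The \emph{spread} of a set $J$ of positions is $\spr(J)=\min_c\sum_{j\in J}|w_j-c|$. For $0\le l<m$, let
\[
N_l=m-l,\qquad S_l=\spr(\{l+1,\dots,m\}),\qquad \Phi_l=N_lS_l^2 .
\]
For $l\ge1$, let $d_l=w_{l+1}-w_l$. For $l\ge k$, let $c_l=w_{l+1}-w_k$. The two parameters of the measure are
\[
S=S_0,\qquad K_k=\Big(\sum_{l=k}^{m-1}d_l\Phi_l\Big)^{1/3}.
\]

Both $S_l$ and $\Phi_l$ are nonincreasing in $l$, and $w_m-w_1\le S$. The minimum in the spread is attained at a median, so
\begin{equation}\label{pairs}
S_l=\sum_{1\le x\le N_l/2}(w_{m+1-x}-w_{l+x}).
\end{equation}

\section{Summary of Results}

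The following hold for every monotone measure. Proofs that do not appear in the main text are in the appendices.

{\bf Result 1}: For all $m$ and $T$, $\Rad_1\asymp\min\{ST,\ S\sqrt{mT}+K_1T^{2/3}\}$ (Theorem~\ref{main}).

{\bf Result 2}: An algorithm based on convex programming attains this rate, even for relevances in $[0,1]$ (Theorem~\ref{upper}).

{\bf Result 3}: For every $k$ with $K_k>0$, $\Rad_k\asymp K_kT^{2/3}$ beyond an explicit horizon (Corollary~\ref{topk}).

{\bf Result 4}: Results 1 and 3 hold against oblivious adversaries within a factor $O(\ln m)$ (Theorem~\ref{oblivious}). For DCG, DCG@$n$, PairwiseLoss, Precision@$n$ and RBP, Result 1 holds against them within constants (Corollary~\ref{examples}). For $\gamma_j=1/j$, the two minimax regrets can differ by a factor of order $\ln m/\ln\ln m$ (Theorem~\ref{gap}).

\section{Relevant Definitions for the Lower Bounds}

Our adversaries play in blocks of rounds that we call phases. They announce some of their choices, which can only help the learner. By conditioning on its random seed, we may assume in the lower bounds that the learner is deterministic.

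{\bf Definition 2}: A \emph{phase} has parameters $(l,x,\epsilon)$, where $N=m-l$, $1\le x\le N/2$ and $0<|\epsilon|\le1/8$. An announced set $A$ of $l$ objects has relevance $1$ throughout. The other $N$ objects are split into $x$ announced \emph{cells}, of sizes $\lfloor N/x\rfloor$ or $\lceil N/x\rceil$. Each cell contains one \emph{hidden} object. The hidden objects are uniform and independent, and they form the set $H$.

In every round, the signs $\xi_j=2r(j)-1$ are drawn independently across cells. In a cell with hidden object $h$, their density with respect to fair independent signs is
\begin{equation}\label{density}
1+2\epsilon\sum_{j\in\text{cell}}\chi_j\big(\one(j=h)-\pi_j\big)\xi_j ,
\end{equation}
with coefficients $\chi_j,\pi_j$ chosen in one of the following two ways.

{\bf Definition 3}: Let $p_j$ be the probability that $j\in H$, given the learner's history at the start of the round. An object $j$ in a cell of size $n$ is \emph{undecided} if $|np_j-1|\le1/2$. A \emph{stationary} phase has $\chi_j=1$ and $\pi_j=0$. A \emph{balanced} phase has $\chi_j=\one(j\text{ is undecided})$ and $\pi_j=\chi_jp_j$.

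In both cases $0\le\pi_j\le2/n$, and the $\pi_j$ in a cell sum to at most $1$. Thus (\ref{density}) lies in $[1/2,3/2]$. Given $H$ and the past, $r(j)$ has mean $1/2+\epsilon\chi_j(\one(j\in H)-\pi_j)$. A stationary phase is oblivious. A balanced phase is adaptive, and it keeps the mean of every object outside $A$ equal to $1/2$, given the learner's history. Since $2\le n\le2N/x$, an undecided object satisfies
\begin{equation}\label{undecided}
x/(4N)\le p_j\le 3/4 .
\end{equation}

\section{Minimax Regret for Monotone Measures}

\subsection{A Single Phase}

Let $\nu$ be the expected number of observations of objects outside $A$ during a phase. Unless $\nu$ is large, the learner finds out little about $H$.

\begin{lem}\label{slow}
Suppose that $\nu\le2^{-16}N/\epsilon^2$ in a stationary or balanced phase. Then, in each round of the phase, the expected number of undecided objects is at least $3N/4$.
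\end{lem}

The value of knowing $H$ is measured by
\[
\Gamma(l,x)=x\Big(\frac1{N_l-x}\sum_{j>l+x}w_j-\frac1x\sum_{j=l+1}^{l+x}w_j\Big).
\]

\begin{lem}\label{phase}
Consider a balanced phase of $\tau$ rounds with $\epsilon>0$. Let $\sigma^*$ rank $A$ first, $H$ next and the remaining objects last. Suppose that, given $H$ and the play up to the end of the phase, the orders within the last two parts are uniform. Then the expected regret against $\sigma^*$ during the phase is at least $\frac3{64}\epsilon\,\Gamma(l,x)\,\tau$ if $\nu\le2^{-16}N/\epsilon^2$. It is at least $c_l\nu/2$ if $l\ge k$.
\end{lem}

\subsection{Several Phases}

One comparator can serve many phases, provided that they use disjoint ranges of its positions. The next lemma supplies such ranges.

\begin{lem}\label{select}
If $K_k>0$, there are depths $k\le l_1<\dots<l_B$ and integers $1\le x_b\le N_{l_b}/2$ such that $c_{l_b}\Phi_{l_b}>0$ and
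\[
l_b+x_b\le l_{b+1},\qquad \Phi_{l_{b+1}}\le\frac{\Phi_{l_b}}8,\qquad \Gamma(l_b,x_b)\ge\frac{S_{l_b}}4,\qquad \sum_bc_{l_b}\Phi_{l_b}\ge\frac{K_k^3}{16}.
\]
\end{lem}

Playing one balanced phase at each of these depths gives the lower bound.

\begin{thm}\label{lower}
For all $k\le m$ and all $T$, $\Rad_k\gtrsim S\min\{T,\sqrt{mT/k}\}$. If $T\ge km$, then also $\Rad_k\gtrsim K_kT^{2/3}$.
\end{thm}

\subsection{Minimax Regret Bound}

\begin{thm}\label{main}
For every $m\ge2$, every monotone $w$ and every $T\ge1$,
\[
\Rad_1\asymp\min\big\{ST,\ S\sqrt{mT}+K_1T^{2/3}\big\}.
\]
\end{thm}

\begin{proof}
The difference of two rearrangements of $w$ has sum zero and $\ell_1$ norm at most $2S$. So the regret in one round is at most $S$. With Theorem~\ref{lower}, this settles $T\le m$. For $T\ge m$, combine Theorem~\ref{lower} with Theorem~\ref{upper} below.
\end{proof}

The same two theorems give the following.

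\begin{cor}\label{topk}
For $T\ge km$,
\[
S\sqrt{mT/k}+K_kT^{2/3}\ \lesssim\ \Rad_k\ \lesssim\ S\sqrt{mT}+K_kT^{2/3}.
\]
If $K_k>0$ and $T\ge\max\{km,\ m^3(S/K_k)^6\}$, then $\Rad_k\asymp K_kT^{2/3}$.
\end{cor}

Observe that $K_k=0$ exactly when $w_k,\dots,w_m$ take at most two distinct values. The exponent of $T$ is $1/2$ in that case and $2/3$ otherwise, in agreement with the cases treated in \cite{ZT23}.

{\bf Note}: The best single depth does not give the right answer. For $w_j=1/(m+1-j)$, we have $d_l\asymp N_l^{-2}$ and $S_l\asymp\ln N_l$. Hence $K_1^3\asymp\ln^3m$ for $m\ge3$, whereas $\max_lc_l\Phi_l\lesssim\ln^2m$.

\section{Algorithm for Obtaining the Minimax Regret}

Let $T\ge m$. Adding a constant to $w$ does not change the regret, so assume $w_k=0$. The target regret per round is $\lambda=S\sqrt{m/T}+K_kT^{-1/3}$. It satisfies
\begin{equation}\label{lambda}
mS^2\le\lambda^2T,\qquad K_k^3/\lambda\le\lambda^2T .
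\end{equation}

The idea is that an object which is expensive to observe is almost certainly placed in a tail of the list. For such an object, the learner mainly needs to control the variation of $w$ within that tail. We therefore give the regularizer separate terms for each tail.

\paragraph{Levels.}
Let $I(\theta)=\{j:w_j>\theta\}$. Level $0$ has tail $I_0=[m]$. There is a level $b\ge1$ whenever $\theta_b=2^b\lambda<w_m$, and its tail is $I_b=I(\theta_b)$. Put $n_b=|I_b|$. Each level also has an \emph{anchor} $a_b$, and $a_0$ is a median of $w$.

If there are levels $b\ge1$, put $M=\sum_j(w_j)_+$ and choose $\theta^*>0$ with $\sum_j(w_j-\theta^*)_+=M/2$. Let $n^*=|I(\theta^*)|$, let $a$ be a median of $w$ on $I(\theta^*)$, and let $Z=\sum_j(w_j-a)_+$. Call level $b\ge1$ \emph{wide} if $n_b\ge2n^*$, and \emph{narrow} otherwise. Set
\[
(a_b,Y_b)=\begin{cases}(\theta_b,\ M)&\text{if $b$ is wide},\\(\max\{a,\theta_b\},\ Z)&\text{if $b$ is narrow}.\end{cases}
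\]
Let $b^\circ$ be the largest level $b\ge1$ with $\theta_b\le a/4$, or $0$ if there is none.

\paragraph{Regularizer.}
Level $b$ has four \emph{components}. Component $\alpha$ consists of a nonnegative vector $g_\alpha$, a set $J_\alpha$ containing its support, and a number $D_\alpha$. We suppress their dependence on $b$:
\[
\begin{array}{c|c|c|c}
\alpha&g_\alpha&J_\alpha&D_\alpha\\\hline
1&(w-a_b)_+&I_b&\sqrt{n_b\|g_1\|_1}\\
2&(a_b-w)_+\one_{I_b}&I_b&\sqrt{n_b\|g_2\|_1}\\
3&(a_b-w)\one_{[m]\setminus I_b}&[m]&\sqrt{mS}\\
4&\one_{[m]\setminus I_b}&[m]&m
\end{array}
\]
Components with $g_\alpha=0$ are omitted. Write $X_b=\|g_2\|_1$. The \emph{budgets} are $E_0=\lambda^2T$ and
\[
E_b=2^bn_b(X_b^2+Y_b^2)+\lambda^2T\big(2^{-b/4}+\one(b=b^\circ)\big)\qquad(b\ge1).
\]
Put $\beta_\alpha=8E_b/(\lambda D_\alpha)$. For a doubly stochastic matrix $P$ with rows $P_i$, define
\[
\Psi(P)=-\sum_{b,\alpha}\beta_\alpha\sum_i\sqrt{(g_\alpha\cdot P_i)\,P_i(J_\alpha)}\ -\ \frac{\lambda}{m^2}\sum_{i,j}\sqrt{P_{ij}} .
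\]
This function is convex, because the geometric mean is concave. The last term has infinite slope at zero entries, and so it keeps the iterates below strictly positive.

\paragraph{Representing the weights.}
Fix a level and a strictly positive probability vector $p$. Let
\[
\rho_\alpha=\frac{g_\alpha\cdot p}{p(J_\alpha)},\qquad h_\alpha=g_\alpha-\rho_\alpha\one_{J_\alpha},\qquad (z_1,z_2,z_3,z_4)=(1,-1,-1,\rho_2-\rho_1),
\]
with $\rho_\alpha=0$ for omitted components. Since $w-a_b=g_1-g_2-g_3$,
\begin{equation}\label{represent}
w-\sum_\alpha z_\alpha h_\alpha\quad\text{is a constant vector.}
\end{equation}
Finally, let $V_b(p)=\sum_\alpha z_\alpha^2\rho_\alpha^{3/2}/\beta_\alpha$, which is positive.

\medskip
\noindent\rule{\linewidth}{0.5pt}

\noindent{\bf Algorithm 1.} In each round $t=1,\dots,T$:
\begin{enumerate}
\item Let $P_t$ minimize $\Psi(P)+\sum_{s<t}\langle P,\hat L_s\rangle$ over doubly stochastic $P$.
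\item For each object $i$, select a level $b$ that minimizes $V_b(P_{t,i})$. Call the minimum $v_i$.
\item With $o_i(Q)=\sum_{j\le k}Q_{ij}$, let $Q_t$ minimize, over doubly stochastic $Q$,
\[
\Lambda_t(Q)=\tfrac12\|(Q-P_t)w\|_1+4\sum_i\frac{v_i}{o_i(Q)} .
\]
\item Using a Birkhoff decomposition, draw $\sigma_t$ with $\Pr(\sigma_t(i)=j)=Q_{t,ij}$, and play it.
\item Let row $i$ of $\hat L_t$ be $\sum_\alpha z_\alpha\hat r_{i,\alpha}h_\alpha$, computed at $p=P_{t,i}$ and at the level selected for $i$, where
\[
\hat r_{i,\alpha}=\begin{cases}r_t(i)\,\one(\sigma_t(i)\le k)/o_i(Q_t)&\text{if }z_\alpha\ge0,\\
1-(1-r_t(i))\,\one(\sigma_t(i)\le k)/o_i(Q_t)&\text{if }z_\alpha<0.\end{cases}
\]
\end{enumerate}
\noindent\rule{\linewidth}{0.5pt}

\paragraph{Discussion of Algorithm 1.}
Step 1 proposes a matrix of position probabilities. Step 3 modifies it, trading the worst-case extra loss against the variance of the estimates. Both steps are convex programs in $m^2$ variables, and the analysis takes their solutions to be exact. There are $O(\log T)$ levels. The algorithm never enumerates the $m!$ rankings, although it is slower than the sorting-based method of \cite{CT15}.

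\begin{thm}\label{upper}
For $k\le m\le T$, the regret of Algorithm 1 is $\lesssim S\sqrt{mT}+K_kT^{2/3}$ against every adaptive adversary with $r_t\in[0,1]^m$.
\end{thm}

The proof uses three lemmas. The first bounds the size of the regularizer, and the second bounds the effect of one update.

\begin{lem}\label{budget}
We have $\max\Psi-\min\Psi\lesssim\lambda T$. At every level, $\|g_1\|_1\le2S$, $\|g_2\|_1\le4S$ and $\beta_\alpha\ge4|z_\alpha|\sqrt{\rho_\alpha}$. At levels $b\ge1$, $\|g_1\|_1\le Y_b$.
\end{lem}

\begin{lem}\label{stable}
Fix a component $(g,J)$ with weight $\beta$, and let $\mathcal B$ be the Bregman divergence of $p\mapsto-\beta\sqrt{(g\cdot p)p(J)}$. Let $\rho$ and $h$ be computed at a strictly positive probability vector $p$. For every probability vector $p'$ and every $y\ge-\beta/(4\sqrt\rho)$,
\[
y\,h\cdot(p-p')-\mathcal B(p',p)\le4y^2\rho^{3/2}/\beta .
\]
\end{lem}

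The third lemma is the main step. It shows that all the levels together cost no more than a constant multiple of $\lambda$ per round.

\begin{lem}\label{explore}
In every round, $\Lambda_t(Q_t)\lesssim\lambda$.
\end{lem}

\section{Regret Bounds against Oblivious Adversaries}

Theorem~\ref{upper} applies to oblivious adversaries unchanged. For lower bounds we use stationary phases, which detect one scale of the sum (\ref{pairs}) at a time. Define
\[
\hat S_l=\max_{1\le x\le N_l/2}x\,(w_{m+1-x}-w_{l+x}),\qquad \hat S=\hat S_0,\qquad \hat K_k=\max_{k\le l<m}(c_lN_l\hat S_l^2)^{1/3},
\]
where an empty maximum is zero.

\begin{thm}\label{oblivious}
For all $k\le m$ and all $T$, $\Rob_k\gtrsim\hat S\min\{T,\sqrt{mT/k}\}$. If $T\ge km$, then also $\Rob_k\gtrsim\hat K_kT^{2/3}$. Moreover, $S\lesssim\hat S\ln m$ and $K_k\lesssim\hat K_k\ln m$. In particular, $\Rad_1/\ln m\lesssim\Rob_1\le\Rad_1$.
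\end{thm}

\begin{cor}\label{examples}
Let $k=1$ and $m\ge3$. Table~\ref{tab} gives the orders of $S$ and $K_1$. In every row except the last, the formula of Theorem~\ref{main} also holds for $\Rob_1$, for all $T$.
\end{cor}

\begin{table}[ht]
\centering
\caption{Orders of $S$ and $K_1$. Constants are universal, except that they depend on $s$ for power discounts.}\label{tab}
\medskip
\begin{tabular}{lcc}
\hline
Measure&$S$&$K_1$\\\hline
SumLoss, PairwiseLoss&$m^2$&$m^2$\\
DCG&$m/\ln^2m$&$m/\ln^{4/3}m$\\
DCG@$n$, $2\le n\le m/2$&$n/\ln n$&$m^{1/3}(n/\ln n)^{2/3}$\\
Precision@$n$, $n<m$&$\min\{n,m-n\}$&$0$\\
RBP, $m\ge4/(1-p)$&$1$&$(m(1-p)p^2)^{1/3}$\\
$\gamma_j=j^{-s}$, $0<s<1$&$m^{1-s}$&$m^{1-2s/3}$\\
$\gamma_j=j^{-s}$, $s>1$&$1$&$m^{1/3}$\\
$\gamma_j=1/j$&$\ln m$&$(m\ln^2m)^{1/3}$\\\hline
\end{tabular}
\end{table}

The exception in the last row is necessary. Against an oblivious adversary the learner can restrict itself to a random subset of the objects, a device familiar from bandits with many arms \cite{Berry}.

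\begin{thm}\label{gap}
For $\gamma_j=1/j$ and $T=m\ge3$, we have $\Rad_1\asymp m\ln m$, while $\Rob_1\le2m\ln\ln m+O(m)$.
\end{thm}

{\bf Note}: For DCG with relevance grades $0,\dots,n$, the numbers $(2^{r(i)}-1)/(2^n-1)$ lie in $[0,1]$ and can take both endpoint values. Our upper and lower bounds for DCG therefore hold for graded relevance after multiplication by $2^n-1$.

\section{Conclusion}

Two explicit functions of the position weights determine the minimax regret under top-1 feedback against adaptive adversaries, for all $m$ and $T$. Two questions are left open. The first is a formula, valid within constants for all weights, for oblivious adversaries. Theorem~\ref{gap} shows that it must differ from ours. The second is the sharp dependence on $k$ at short horizons, where the bounds of Corollary~\ref{topk} can differ by a factor $\sqrt k$.

\appendix

\section{Lower Bound against Adaptive Adversaries}

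For any vector $\mu$, summation by parts gives
\begin{equation}\label{abel}
L(\sigma,\mu)-\min_{\sigma'}L(\sigma',\mu)=\sum_{n=1}^{m-1}d_n\Big(\max_{|F|=n}\mu(F)-\mu\big(\sigma^{-1}([n])\big)\Big).
\end{equation}
Suppose that $\mu=1$ on a set $A$ of size $l\ge k$, and that $\mu\le1-\kappa$ elsewhere. If $\sigma$ observes $o$ objects outside $A$, each bracket with $k\le n\le l$ is at least $\kappa o$. Hence
\begin{equation}\label{price}
L(\sigma,\mu)-\min_{\sigma'}L(\sigma',\mu)\ge\kappa\,c_l\,o .
\end{equation}

\subsection{Proof of Lemma~\ref{slow}}

\begin{proof}
Put $\eta=2^{-13}$. Fix everything the learner knows at the start of the phase, a round $t$, and a cell of size $n$. Stop the history at the start of round $t$. Stop it earlier if the next ranking would bring the number of observations in this cell above $\eta n/\epsilon^2$. Let $\mathbb P_i$ be the law of the stopped history when $i$ is the hidden object of the cell, and let $\bar{\mathbb P}$ be the average of these $n$ laws. Let $\mathbb P_0$ be its law when the cell has fair independent signs. In all these laws, $\chi$ and $\pi$ are the same functions of the history.

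If the subset $O$ of the cell is observed in a round, its signs have density $1+y_i$ under $\mathbb P_i$, where
\[
y_i=2\epsilon\sum_{j\in O}\chi_j(\one(j=i)-\pi_j)\xi_j,\qquad|y_i|\le1/2 .
\]
Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, averaging over fair signs gives
\[
\sum_i\E[-\ln(1+y_i)]\le4\epsilon^2\sum_{j\in O}(1-2\pi_j+n\pi_j^2)\le4\epsilon^2|O| .
\]
Apply the chain rule for relative entropy given the hidden objects of the other cells, and then remove this conditioning by convexity. We obtain $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\eta n$. Pinsker's inequality yields $\frac1n\sum_i\|\mathbb P_i-\mathbb P_0\|_1\le\sqrt{8\eta}=1/32$, and therefore $\frac1n\sum_i\|\mathbb P_i-\bar{\mathbb P}\|_1\le1/16$.

At the stopping time, $np_i=d\mathbb P_i/d\bar{\mathbb P}$, so $\E|np_i-1|=\|\mathbb P_i-\bar{\mathbb P}\|_1$. By Markov's inequality, the expected number of objects in the cell that fail to be undecided at that time is at most $n/8$.

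Let $\nu'$ be the expected number of observations in the cell during the phase. An early stop has probability at most $\epsilon^2\nu'/(\eta n)$, and it affects at most $n$ objects. Sum over cells and average over the initial information. The expected number of objects outside $A$ that fail to be undecided in round $t$ is at most $N/8+\epsilon^2\nu/\eta\le N/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{phase}}

\begin{proof}
Condition on the learner's history at the start of a round. The mean relevance is $1$ on $A$ and $1/2$ elsewhere. So the learner's expected loss is at least
\[
L_0=\sum_{j\le l}w_j+\frac12\sum_{j>l}w_j .
\]
If $l\ge k$, then by (\ref{price}) it exceeds $L_0$ by at least $c_l/2$ for each observation outside $A$.

Let $\bar w$ be the average of $w_j$ over $j>l+x$, and write $\Gamma=\Gamma(l,x)$. Given $H$ as well, $w_{\sigma^*(i)}$ and $r(i)$ are independent for $i\notin A$. Their means are $\bar w-(\Gamma/x)\one(i\in H)$ and $1/2+\epsilon\chi_i(\one(i\in H)-p_i)$. Averaging over $H$, the expected loss of $\sigma^*$ is
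\[
L_0-\frac{\epsilon\Gamma}{x}\sum_{i\notin A}\chi_ip_i(1-p_i)\le L_0 .
\]
This proves the second claim. If $\nu\le2^{-16}N/\epsilon^2$, then Lemma~\ref{slow} and (\ref{undecided}) show that the sum has expectation at least $\frac{3N}4\cdot\frac x{16N}$. This proves the first claim.
\end{proof}

\subsection{Proof of Lemma~\ref{select}}

\begin{proof}
Group the indices $l\ge k$ with $\Phi_l>0$ according to the integer $u$ for which $\Phi_l\in(8^u,8^{u+1}]$. A group with last index $l$ contributes at most $8c_l\Phi_l$ to $K_k^3$. Keep the groups with even $u$ or those with odd $u$, whichever contribute more. Let $l_1<\dots<l_B$ be their last indices, discarding any with $c_l=0$. This gives the second and fourth inequalities.

Set $x_b=\min\{l_{b+1}-l_b,\lfloor N_{l_b}/2\rfloor\}$, with $l_{B+1}=\infty$, so that the first inequality holds. Write $l=l_b$ and $x=x_b$. If $x=\lfloor N_l/2\rfloor$, then (\ref{pairs}) gives $\Gamma(l,x)\ge\frac x{x+1}S_l\ge S_l/2$.

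Otherwise $l+x=l_{b+1}$ and $N_{l+x}\ge N_l/2$, so $S_{l+x}\le S_l/2$. Let $c$ be a median and $\bar w$ the mean of $w_{l+x+1},\dots,w_m$. For $j\le l+x$, all these weights are at least $w_j$, and at least half of them are at least $c$. Thus $0\le c-w_j\le2(\bar w-w_j)$, and
\[
S_l\le S_{l+x}+\sum_{j=l+1}^{l+x}(c-w_j)\le S_l/2+2\Gamma(l,x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

\begin{proof}
Draw $\sigma^*$ uniformly. To start a phase with parameters $(l,x,\epsilon)$, announce the first $l$ objects of $\sigma^*$ in order, and let $H$ consist of the next $x$. Draw the cells uniformly among the partitions of the required sizes that have one element of $H$ in each cell.

Suppose that all earlier play depended on $\sigma^*$ only through its first $l$ positions. Then the rest of $\sigma^*$ is still uniform. By symmetry, the hidden objects are uniform and independent given the cells, and the hypothesis of Lemma~\ref{phase} holds. For each fixed $\sigma^*$ this construction is an adaptive adversary. So the average regret against $\sigma^*$ is a lower bound on the learner's worst-case regret.

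For the first bound, use one balanced phase with $l=0$, $x=\lfloor m/2\rfloor$ and $\epsilon=2^{-8}\min\{1,\sqrt{m/(kT)}\}$. Then $\nu\le kT\le2^{-16}m/\epsilon^2$ and $\Gamma(0,x)\ge S/2$. Lemma~\ref{phase} gives the claim.

For the second bound, assume $K_k>0$ and take the depths of Lemma~\ref{select}. Define $\delta>0$ by $\delta^3T=\sum_bc_{l_b}\Phi_{l_b}$, so that $\delta T\gtrsim K_kT^{2/3}$. For each $b$ with $S_{l_b}\ge\delta$, in increasing order, play a balanced phase $(l_b,x_b,\epsilon_b)$ for $\tau_b$ rounds, where
\[
\epsilon_b=\frac\delta{8S_{l_b}},\qquad\tau_b=\Big\lfloor\frac{c_{l_b}\Phi_{l_b}}{\delta^3}\Big\rfloor .
\]
These phases use at most $T$ rounds. Set $r_t=0$ in any remaining rounds. Since $l_b+x_b\le l_{b+1}$, Lemma~\ref{phase} applies to every phase. Whatever the value of $\nu$, the regret in phase $b$ is at least a universal constant times
\[
\min\{\epsilon_bS_{l_b}\tau_b,\ c_{l_b}N_{l_b}/\epsilon_b^2\}\ge\tfrac18\big(c_{l_b}\Phi_{l_b}/\delta^2-\delta\big).
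\]

There are at most $m$ phases, and $\delta\le S$ if there is one. An omitted depth has $\Phi_{l_b}<m\delta^2$ and $c_{l_b}\le S$. By the geometric decay of $\Phi_{l_b}$, the omitted terms $c_{l_b}\Phi_{l_b}/\delta^2$ sum to at most $2mS$. Hence $\Rad_k\gtrsim\delta T-3mS$. For $T\ge km$, the first bound gives $\Rad_k\gtrsim mS$. Together these give $\Rad_k\gtrsim\delta T$.
\end{proof}

\section{Analysis of Algorithm 1}

\subsection{Proof of Lemma~\ref{budget}}

\begin{proof}
{\bf Norms.} At level $0$, $\|g_1\|_1+\|g_2\|_1=S$. Let $b\ge1$. At a wide level $g_1\le w_+$, and at a narrow level $g_1\le(w-a)_+$. In both cases $\|g_1\|_1\le Y_b$. Also $Z\le\spr(I(\theta^*))\le S$.

At a wide level $X_b=0$. Each position of $I(\theta^*)$ can be paired with its own position of $I_b\setminus I(\theta^*)$, whose weight is at most $\theta^*$. This gives $M\le2\spr(I_b)$.

At a narrow level $X_b=0$ unless $\theta_b<a$. In that case at least $n^*/2\ge n_b/4$ positions of $I_b$ have weight at least $a$. With $c$ a median of $w$ on $I_b$,
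\[
X_b\le\sum_{j\in I_b}(c-w_j)_++n_b(a-c)_+\le\sum_{j\in I_b}(c-w_j)_++4\sum_{j\in I_b}(w_j-c)_+\le4\spr(I_b).
\]
Since $\spr(I_b)\le S$, the norm bounds follow.

{\bf Total budget.} Suppose there are levels $b\ge1$. Because $w_k=0$,
\[
K_k^3=\int_0^\infty|I(\theta)|\spr(I(\theta))^2\,d\theta,\qquad M=\int_0^\infty|I(\theta)|\,d\theta .
\]
Restricting the first integral to $[0,\theta^*]$ gives $K_k^3\ge MZ^2/2$. Any nonincreasing $f\ge0$ satisfies $\sum_b\theta_bf(\theta_b)\le2\int_0^\infty f$. Therefore
\[
\sum_{b\ge1}\theta_bn_b(X_b^2+Y_b^2)\lesssim\sum_{b\ge1}\theta_bn_b\big(\spr(I_b)^2+Z^2\big)\le2K_k^3+2MZ^2\le6K_k^3 .
\]
By (\ref{lambda}), $\sum_bE_b\lesssim\lambda^2T$. This is also true when level $0$ is the only level.

{\bf Range of $\Psi$.} We claim that $\sum_i\sqrt{(g_\alpha\cdot P_i)P_i(J_\alpha)}$ varies by $O(D_\alpha)$ as $P$ varies. For $\alpha=1,2$ it lies in $[0,D_\alpha]$, by Cauchy--Schwarz and the column sums of $P$. For $\alpha=4$ it lies in $[0,m]$. For $\alpha=3$, note that $g_3=(a_b-w)_+-g_2$, so $\|g_3-c\|_1\le5S$ for $c=(a_b-a_0)_+$. Hence
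\[
\Big|\sum_i\sqrt{g_3\cdot P_i}-m\sqrt c\Big|\le\sum_i\sqrt{|g_3\cdot P_i-c|}\le\sqrt{5mS}.
\]
This proves the claim. The last term of $\Psi$ varies by at most $\lambda$. So $\max\Psi-\min\Psi\lesssim\lambda+\sum_bE_b/\lambda\lesssim\lambda T$.

{\bf Size of $\beta_\alpha$.} All anchors lie in $[w_1,w_m]$. Thus the entries of $g_1,g_2,g_3$ are at most $S$, and $|z_4|\le S$. It follows that $D_\alpha|z_\alpha|\sqrt{\rho_\alpha}\le2mS$ for every $\alpha$. Every level has $2^b\le\sqrt{T/m}$, so $E_b/\lambda\ge2^{-b}\lambda T\ge mS$. Hence $\beta_\alpha\ge8mS/D_\alpha\ge4|z_\alpha|\sqrt{\rho_\alpha}$.
\end{proof}

\subsection{Proof of Lemma~\ref{stable}}

\begin{proof}
If $p'(J)=0$, the left side is zero. Otherwise let $\rho'=g\cdot p'/p'(J)$ and $u=\sqrt\rho-\sqrt{\rho'}$. Direct computation gives
\[
h\cdot(p-p')=p'(J)(2\sqrt\rho\,u-u^2),\qquad\mathcal B(p',p)=p'(J)\frac{\beta u^2}{2\sqrt\rho}.
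\]
By the assumption on $y$, the left side is at most $p'(J)\big(2y\sqrt\rho\,u-\beta u^2/(4\sqrt\rho)\big)$. Maximize over $u$ and use $p'(J)\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{explore}}

\begin{proof}
Write $P=P_t$. The entries of $(Q-P)w$ sum to zero, so
\[
\tfrac12\|(Q-P)w\|_1=\max_{\mu\in[0,1]^m}\mu\cdot(Q-P)w .
\]
Sion's theorem \cite{Sion} allows the infimum and supremum of a continuous convex--concave function on a product of convex sets to be exchanged, when one of the sets is compact. Apply it to $[0,1]^m$ and the doubly stochastic $Q$ with all $o_i(Q)>0$. It then suffices to find, for each fixed $\mu$, a matrix $Q$ with
\[
\mu\cdot(Q-P)w\le\lambda\qquad\text{and}\qquad\sum_iv_i/o_i(Q)\lesssim\lambda .
\]
Relabel the objects so that $\mu_1\ge\dots\ge\mu_m$.

{\bf Step 1: Grouping the objects.} For $0\le l<m$, let $s_l=\sum_{i\le l}(Pw)_i-\sum_{j\le l}w_j$. The numbers $P_i\cdot(w_{l+1}-w)_+$ sum over all $i$ to $\sum_{j\le l}(w_{l+1}-w_j)$. Their sum over $i\le l$ is at least $\sum_{i\le l}(w_{l+1}-(Pw)_i)$. Subtracting,
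\begin{equation}\label{slack}
0\le\sum_{i>l}P_i\cdot(w_{l+1}-w)_+\le s_l .
\end{equation}
Put $\ell_0=0$. For $b\ge1$, let $\ell_b$ be the least $l<m$ with $\lambda+s_l<2^{-b-1}w_{l+1}$, or $m$ if there is none. This sequence is nondecreasing and eventually equals $m$. So the groups $G_b=\{\ell_b+1,\dots,\ell_{b+1}\}$ partition the objects. From now on we consider only nonempty groups.

For $b\ge1$, put $\omega_b=w_{\ell_b+1}$. Then $\omega_b>2\theta_b$, so level $b$ exists. If a level $e\ge1$ satisfies $\theta_e\le\omega_b/2$, then
\begin{equation}\label{rare}
|G_b|\le m-\ell_b\le n_e,\qquad\sum_{i\in G_b}P_i([m]\setminus I_e)\le\frac{s_{\ell_b}}{\omega_b/2}\le2^{-b}.
\end{equation}
The first part holds because every position after $\ell_b$ lies in $I_e$. The second follows from (\ref{slack}).

{\bf Step 2: Choosing $Q$.} Give group $G_b$ total probability $2^{-b-3}$, and divide it into probabilities $q_i$ proportional to $\sqrt{v_i}$. Start from the identity ranking. With probability $q_i$, select object $i$. If $i>k$, move it to position $k$ and shift objects $k,\dots,i-1$ down by one. In all other cases keep the identity. Let $Q$ be the matrix of position probabilities of this random ranking. Then $o_i(Q)\ge q_i$.

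Selecting $i$ increases the total weight of objects $1,\dots,l$ by $(w_{l+1})_+\one(i>l)$. If $\ell_b\le l<\ell_{b+1}$, then $\sum_{i>l}q_i\le2^{-b-2}$. By the definition of $\ell_{b+1}$,
\[
\one_{[l]}\cdot(Q-P)w\le2^{-b-2}(w_{l+1})_+-s_l\le\lambda .
\]
The left side is zero for $l=0$ and $l=m$, and $\mu$ is a convex combination of the vectors $\one_{[l]}$, $0\le l\le m$. Hence $\mu\cdot(Q-P)w\le\lambda$. Moreover,
\[
\sum_i\frac{v_i}{o_i(Q)}\le8\sum_bW_b,\qquad\text{where }W_b=2^b\Big(\sum_{i\in G_b}\sqrt{v_i}\Big)^2 .
\]
It remains to prove $\sum_bW_b\lesssim\lambda$.

{\bf Step 3: Bounding one group.} Call group $b$ \emph{moved} if $1\le b\le b^\circ$ and $\omega_b>a/2$. Assign level $e=b^\circ$ to a moved group, and level $e=b$ to any other group. The bounds $|G_b|\le n_e$ and $\sum_{i\in G_b}P_i([m]\setminus I_e)\le2^{-b}$ hold in all cases, by (\ref{rare}) or because $I_0=[m]$. We also have $P_i(I_e)\ge1/2$ for $i\in G_b$, and $E_e\ge2^{-b/4}\lambda^2T$.

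Use the components of level $e$, and write $\rho_{i,\alpha},z_{i,\alpha}$ for their values at $P_i$. Since $v_i\le V_e(P_i)$,
\[
W_b\lesssim\frac{2^b\lambda}{E_e}\sum_\alpha D_\alpha\Big(\sum_{i\in G_b}|z_{i,\alpha}|\rho_{i,\alpha}^{3/4}\Big)^2 .
\]
H\"older's inequality gives $(\sum_{i\in G_b}\rho_{i,\alpha}^{3/4})^2\le|G_b|^{1/2}(\sum_{i\in G_b}\rho_{i,\alpha})^{3/2}$. We use the following estimates, with all sums over $i\in G_b$.
\begin{itemize}
\item For $\alpha=1,2$, put $U_{b,\alpha}=\sum_i g_\alpha\cdot P_i\le\|g_\alpha\|_1$. Then $\sum_i\rho_{i,\alpha}\le2U_{b,\alpha}$.
\item For $\alpha=3$, $\sum_i\rho_{i,3}\le2^{-b}S$.
\item For $\alpha=4$, each $\rho_{i,4}\le2^{-b}$, and $\sum_i|z_{i,4}|\le2(U_{b,1}+U_{b,2})\le12S$.
\end{itemize}
By (\ref{lambda}), the last two components contribute $\lesssim\lambda2^{-b/2}mS^2/E_e\le\lambda2^{-b/4}$. Therefore
\[
W_b\lesssim\lambda\big(2^{-b/4}+F_{b,1}+F_{b,2}\big),\qquad F_{b,\alpha}=\frac{2^b\sqrt{n_e\|g_\alpha\|_1|G_b|}\;U_{b,\alpha}^{3/2}}{E_e}.
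\]
Since $E_e\ge2^en_e\|g_\alpha\|_1^2$ for $\alpha=1,2$, we always have $F_{b,\alpha}\le2^{b-e}$.

{\bf Step 4: Summing over groups.} By the last inequality, group $0$ and the moved groups contribute $O(1)$ to $\sum_b(F_{b,1}+F_{b,2})$. Consider the other groups, for which $e=b\ge1$. Omitted components contribute zero.

For the first component, $F_{b,1}\le(U_{b,1}/Y_b)^{3/2}\le U_{b,1}/Y_b$. The groups are disjoint, and $g_1\le w_+$ at every wide level. So the numbers $U_{b,1}$ at wide levels sum to at most $M$. Likewise, $g_1\le(w-a)_+$ at narrow levels, and there they sum to at most $Z$. Hence these $F_{b,1}$ sum to at most $2$.

The second component is present only at narrow levels with $\theta_b<a$. There $n^*/2\le n_b<2n^*$, and
\[
F_{b,2}\le(|G_b|/n_b)^{1/2}(U_{b,2}/X_b)^{1/2}\le1 .
\]
At most two levels have $a/4<\theta_b<a$. The others have $b\le b^\circ$ and are not moved, so $\omega_b\le a/2$. With $j^\circ=|\{j:w_j\le a/2\}|$, this means $\ell_b<j^\circ$. At most one of these groups has $\ell_{b+1}>j^\circ$.

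For each remaining group, the positions $\ell_b+1,\dots,j^\circ$ lie in $I_b$, and $g_2\ge a/2$ on them. So $X_b\ge\frac a2(j^\circ-\ell_b)$ and $j^\circ-\ell_b<2n^*$. Also $U_{b,2}\le a|G_b|$, because $w>0$ on $I_b$. It follows that
\[
F_{b,2}\le\frac{2(\ell_{b+1}-\ell_b)}{\sqrt{n^*(j^\circ-\ell_b)}}\le\frac{4\big(\sqrt{j^\circ-\ell_b}-\sqrt{j^\circ-\ell_{b+1}}\big)}{\sqrt{n^*}} .
\]
The intervals $(j^\circ-\ell_{b+1},\,j^\circ-\ell_b]$ are disjoint and lie in $[0,2n^*]$, so these terms sum to at most $4\sqrt2$. Thus $\sum_bW_b\lesssim\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

\begin{proof}
Fix a ranking, and let $P^*$ be its permutation matrix. Let $f_t$ be the objective in step 1 of the algorithm, and let $\mathcal B_\Psi$ be the Bregman divergence of $\Psi$. First-order optimality of $P_t$ gives
\[
f_{t+1}(P_{t+1})-f_t(P_t)\ge\langle P_{t+1},\hat L_t\rangle+\mathcal B_\Psi(P_{t+1},P_t).
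\]
Summing over $t$ and using $f_{T+1}(P_{T+1})\le f_{T+1}(P^*)$, we get
\begin{equation}\label{ftrl}
\sum_t\langle P_t-P^*,\hat L_t\rangle\le\Psi(P^*)-\Psi(P_1)+\sum_t\Big(\langle P_t-P_{t+1},\hat L_t\rangle-\mathcal B_\Psi(P_{t+1},P_t)\Big).
\end{equation}

Condition on the past and on $r_t$. Each $\hat r_{i,\alpha}$ has mean $r_t(i)$ and second moment at most $1/o_i(Q_t)$. The rows of $P_t-P^*$ sum to zero. So, by (\ref{represent}), the $t$th term on the left of (\ref{ftrl}) has conditional mean $r_t\cdot(P_t-P^*)w$.

By the choice of estimator and Lemma~\ref{budget}, $z_\alpha\hat r_{i,\alpha}\ge-|z_\alpha|\ge-\beta_\alpha/(4\sqrt{\rho_\alpha})$. Apply Lemma~\ref{stable} to each row and each component of its selected level, and discard the other, nonnegative, parts of $\mathcal B_\Psi$. The $t$th bracket on the right of (\ref{ftrl}) then has conditional mean at most $4\sum_iv_i/o_i(Q_t)$.

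Finally, the learner's conditional expected loss is $r_t\cdot Q_tw\le r_t\cdot P_tw+\frac12\|(Q_t-P_t)w\|_1$. The regret is therefore at most
\[
\max\Psi-\min\Psi+\E\sum_t\Lambda_t(Q_t)\lesssim\lambda T,
\]
by Lemmas~\ref{budget} and~\ref{explore}.
\end{proof}

\section{Bounds against Oblivious Adversaries}

\subsection{Proof of Theorem~\ref{oblivious}}

\begin{proof}
Fix $l$ with $\hat S_l>0$, write $N=N_l$, and let $x$ attain the maximum in $\hat S_l$. Then $\sum_{n=l+x}^{m-x}d_n=\hat S_l/x$. Split this sum into the part with $n-l\le N/2$ and the rest. Play one stationary phase $(l,x,\epsilon)$ for all $T$ rounds, with $\epsilon>0$ if the first part is at least half of the sum and $\epsilon<0$ otherwise. Let $\mu$ be the mean relevance vector given $H$. The expected regret is at least the expectation of (\ref{abel}), summed over rounds.

Take $n$ in the chosen part, and let $F=\sigma_t^{-1}([n])$.
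\begin{itemize}
\item If $\epsilon>0$, the bracket in (\ref{abel}) equals $\frac12|A\setminus F|+\epsilon|H\setminus F|$. Delete $|A\setminus F|$ objects from $F\setminus A$ by a fixed rule, leaving a set $F'$ of size $n-l$.
\item If $\epsilon<0$, the bracket equals $\frac12|A\setminus F|+|\epsilon||H\cap F|$. Let $F'=[m]\setminus(F\cup A)$, which has size at most $m-n$.
\end{itemize}
In both cases $F'$ is determined by the history, $|F'|\le N/2$, and the bracket is at least $|\epsilon||H\setminus F'|$. If $\nu\le2^{-16}N/\epsilon^2$, then Lemma~\ref{slow} and (\ref{undecided}) give
\[
\E|H\setminus F'|=\E\sum_{i\notin A\cup F'}p_i\ge\frac x{4N}\Big(\frac{3N}4-\frac N2\Big)=\frac x{16}.
\]
The regret is then at least $|\epsilon|\hat S_lT/32$. Taking $l=0$ and $|\epsilon|=2^{-8}\min\{1,\sqrt{m/(kT)}\}$ proves the first bound.

Now let $l\ge k$ and $c_l>0$. By (\ref{price}), the regret is also at least $\frac38c_l\nu$. So
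\[
\Rob_k\gtrsim\min\{|\epsilon|\hat S_lT,\ c_lN/\epsilon^2\}.
\]
If $c_lN\le\hat S_lT$, the choice $|\epsilon|=\frac18(c_lN/(\hat S_lT))^{1/3}$ gives $\Rob_k\gtrsim(c_lN\hat S_l^2T^2)^{1/3}$. Otherwise $(c_lN\hat S_l^2T^2)^{1/3}\le c_lN\le m\hat S$, which is covered by the first bound when $T\ge km$. This proves the second bound.

For the comparisons, (\ref{pairs}) gives $S_l\le(1+\ln m)\hat S_l$. Suppose $K_k>0$, take the depths of Lemma~\ref{select}, and put $\Delta=w_m-w_k$. A depth with $c_l\le\Delta/2$ has $\Delta/2\le S_l\le m\Delta$, and hence $\Phi_l\in[\Delta^2/4,\,m^3\Delta^2]$. By geometric decay, only $O(\ln m)$ selected depths are of this kind. The other selected depths have $c_l\in(\Delta/2,\Delta]$, so their terms $c_l\Phi_l$ sum to at most a constant times the first of them. Thus
\[
K_k^3\lesssim\ln m\cdot\max_{l\ge k}c_l\Phi_l\lesssim\hat K_k^3\ln^3m .
\]
The last assertion now follows from Theorem~\ref{main}.
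\end{proof}

\subsection{Proof of Corollary~\ref{examples}}

\begin{proof}
For the upper estimates, use $S_l\le\sum_{j>l}(w_m-w_j)$ and $K_1^3\le(w_m-w_1)\,mS_1^2$. For DCG, the positions $j\le\sqrt m$ contribute at most $\sqrt m$ to the sum. The others contribute
\[
\lesssim\frac1{\ln^2m}\sum_j\ln\frac{m+1}{j+1}\lesssim\frac m{\ln^2m}.
\]
For DCG@$n$, the gains sum to $O(n/\ln n)$. For RBP, $S\le1$, $S_1\le p$ and $w_m-w_1\le1-p$. SumLoss and the power discounts give elementary sums. For Precision@$n$, directly, $S=\hat S=\min\{n,m-n\}$ and $K_1=0$.

For the lower estimates, note that $\hat S_l\le S_l$ by (\ref{pairs}), and that $\hat K_1^3\le\max_lc_l\Phi_l\le K_1^3$. The following choices show that $\hat S$ and $\hat K_1$ are at least of the order in the table. For $\hat S$, use $l=0$ with the same rule for $x$.
\begin{itemize}
\item SumLoss: $l=\lfloor m/3\rfloor$ and $x=\lceil N_l/4\rceil$.
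\item DCG, and power discounts with $s<1$: $l=1$ and $x=\lceil N_l/4\rceil$.
\item DCG@$n$: $l=1$ and $x=n-l$.
\item Power discounts with $s>1$, and RBP with $p\le1/2$: $l=1$ and $x=1$.
\item RBP with $p>1/2$: $l=x=\lfloor1/(1-p)\rfloor$. Here $m\ge4x$ and $1/4\le p^x\le e^{-2/3}$.
\end{itemize}
Theorem~\ref{oblivious} then matches the upper bound in Theorem~\ref{main}. In the last row, (\ref{pairs}) gives $S\asymp S_1\asymp\ln m$, and the term $l=1$ gives $K_1^3\gtrsim m\ln^2m$.
\end{proof}

\subsection{Proof of Theorem~\ref{gap}}

\begin{proof}
The adaptive rate follows from Theorem~\ref{main}, since $S\asymp\ln m$.

Against an oblivious adversary, the learner puts each object in a set $U$ independently with probability $q=1/\ln^2m$. It reserves the first $|U|$ positions for $U$, and runs Algorithm 1 on these objects and positions. If $|U|\le1$, there is nothing to learn. The smaller game has $S\le1+\ln m$ and $K_1^3\le|U|(1+\ln m)^2$. Since $\E|U|=m/\ln^2m$ and $T=m$, Theorem~\ref{upper} and Jensen's inequality bound the expected regret within $U$ by $O(m)$. The objects outside $U$ add nonnegative gain.

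Let $\mathcal H(n)=\sum_{j\le n}1/j=\int_0^1\frac{1-(1-u)^n}u\,du$, and let $C_y=\{i:\sum_tr_t(i)>y\}$. The best ranking of all the objects gains $\int_0^T\mathcal H(|C_y|)\,dy$, and the best ranking of $U$ gains $\int_0^T\mathcal H(|C_y\cap U|)\,dy$. The adversary is oblivious, so $C_y$ does not depend on $U$. With $n=|C_y|$,
\[
\E\,\mathcal H(|C_y\cap U|)=\int_0^1\frac{1-(1-qu)^n}u\,du=\int_0^q\frac{1-(1-u)^n}u\,du\ge\mathcal H(n)-\ln\frac1q .
\]
Restricting the comparator to $U$ therefore loses at most $T\ln(1/q)=2m\ln\ln m$ in expectation.
\end{proof}

\end{document}
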